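# A Short Proof of the $O(n^3L)$ Bound for Deferred Rank One Updates

Claude

*Autonomous unpublished manuscript*

**Abstract** Mehrotra's potential reduction algorithm corrects at most one entry of its scaling matrix per iteration. From the usual interior starting point, and with a safeguarded $O(n^2)$ line search that does not stop too early, it solves a linear program in $O(nL)$ iterations and $O(n^3L)$ arithmetic operations. We give a short, self-contained proof of this theorem with the original parameters. The main step is an identity which compares the slope of the search direction with its length, using only the projections that the algorithm computes. After that, the only estimate needed for the logarithm is $\ln t\le t-1$.

## 1. Introduction

Karmarkar [6] reduced the cost of interior point iterations by keeping an approximation $\tilde D$ of the scaling matrix $D$ and correcting it through rank one updates. Anstreicher [1], Anstreicher and Bosch [2], and Bosch and Anstreicher [3] combined this technique with safeguarded line searches. These methods maintain a box condition of the form

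$$1/\rho\le \tilde D_{ii}/D_{ii}\le\rho,\qquad i=1,\dots,n. \tag{1.1}$$

Mehrotra [9, Theorem 2.1] proved that the $O(n^3L)$ bound survives when (1.1) is allowed to fail. His algorithm waits for a step that makes little progress, and even then it corrects at most one entry. We know of no later proof of this theorem. The rank one method of Sturm and Zhang [10] is a different algorithm, and the short analysis of Lee and Vempala [8] treats a path following method which enforces a box condition at every step.

Most of the work in [9] goes into showing that a good step exists when (1.1) holds. A second direction finding problem is set up with the exact scaling, solved with a second pair of projections, and compared with the first through an inclusion of ellipsoids. The length of the direction is bounded separately. Two second order expansions follow, one for the potential function, quoted from Kojima, Mizuno and Yoshise [7], and one for the safeguard.

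In this paper the second problem, its projections and the ellipsoids are replaced by the one-line identity (3.2). The identity bounds the gradient by an expression in $\tilde DD^{-1}$, and the length of the direction is bounded by the same expression in $D\tilde D^{-1}$. Adding the two bounds gives a ratio of slope to length above $.4$ for $\rho=2$, where the estimates of [9] give about $.22$. With this margin both expansions can be replaced by $\ln t\le t-1$. The whole analysis then needs one lemma.

The remaining ingredients are known, and are proved here where they are used. Inequality (3.5) is Lemma 2.5 of [7]. Charging updates to the logarithmic movement of the iterates goes back to [6, 1, 2]. We do this with a truncated error sum, a device used in more elaborate form by Cohen, Lee and Song [4], which spares us the lists of update times in [9]. The factor $\rho^2+\rho^{-2}$ in our lemma is the one familiar from Kantorovich's inequality [5], although we do not use that inequality.

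**Notation:** $X$ and $S$ are the diagonal matrices formed from $x$ and $s$, and $e$ is the vector of ones. Norms are Euclidean unless marked otherwise, and $\|a,b\|^2=\|a\|^2+\|b\|^2$. At any point $(x,s)>0$ we put $D=X^{1/2}S^{-1/2}$ and $V=X^{1/2}S^{1/2}$.

## 2. The Algorithm and its Complexity

Let $A$ be an $m\times n$ matrix of rank $m$, and consider the primal and dual programs

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^T\pi: A^T\pi+s=c,\ s\ge0\}$$

of input length $L$. With $q=n+\sqrt n$, the potential function of Tanabe [11] and Todd and Ye [12], and its partial gradients, are

$$\phi(x,s)=q\ln x^Ts-\sum_{i=1}^n\ln x_is_i,\qquad g_x=\frac{q}{x^Ts}s-X^{-1}e,\qquad g_s=\frac{q}{x^Ts}x-S^{-1}e .$$

As in [9], a strictly feasible starting point is given, and solving the programs means lowering $\phi$ by $\Delta=K\sqrt nL$ for a suitable constant $K$. The reason for this convention is that $\phi\ge\sqrt n\ln x^Ts+n\ln n$, by the arithmetic-geometric mean inequality. So from the usual start, where $\phi\le n\ln n+O(\sqrt nL)$, such a reduction brings the duality gap below $2^{-2L}$. Square roots and logarithms count as single operations.

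**Algorithm 2.1** (Mehrotra [9]):

Input: a strictly feasible $(x,\pi,s)$, a positive diagonal matrix $\tilde D$, and parameters $\rho>1$, $\beta>0$, $\epsilon>0$.

Repeat the following steps until $\phi$ has fallen by at least $\Delta$ in total.

1. Let $\bar P=\tilde DA^T(A\tilde D^2A^T)^{-1}A\tilde D$ and $P=I-\bar P$. Compute
$$\hat p_x=P\tilde Dg_x,\qquad \hat p_s=\bar P\tilde D^{-1}g_s,\qquad \sigma=\|\hat p_x,\hat p_s\|,$$
$$p_x=\tilde D\hat p_x/\sigma,\qquad p_s=\tilde D^{-1}\hat p_s/\sigma,\qquad p_\pi=-(A\tilde D^2A^T)^{-1}Ag_s/\sigma. \tag{2.1}$$

2. Move to $(x^+,\pi^+,s^+)=(x,\pi,s)-\theta(p_x,p_\pi,p_s)$. The step $\theta\ge0$ is found by a line search and must be *guarded*, which means that $x^+,s^+>0$ and
$$\phi(x,s)-\phi(x^+,s^+)\ \ge\ \frac{\beta}{\sqrt n}\sum_{i=1}^n\left|\ln\frac{x_i/s_i}{x_i^+/s_i^+}\right|. \tag{2.2}$$

3. If $\phi$ fell by less than $\epsilon$, look for an index $i$ with $D^+_{ii}/\tilde D_{ii}\notin(1/\rho,\rho]$, where $D^+$ is $D$ at the new point. If such indices exist, choose any one of them, set $\tilde D_{ii}=D^+_{ii}$, and correct $(A\tilde D^2A^T)^{-1}$ by a rank one update.

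The matrices $P$ and $\bar P$ are complementary orthogonal projections. We have $Ap_x=0$ and $A^Tp_\pi+p_s=0$, so the iterates stay feasible. We shall see in Section 3 that $\sigma>0$ for every $\tilde D$.

The step $\theta=0$ is always guarded, so a bound on the number of iterations needs a line search that takes the progress available to it. Define the trial step

$$\bar\theta=\frac{.1}{\|X^{-1}p_x,\ S^{-1}p_s\|}.$$

We call the line search *adequate* if it lowers $\phi$ by at least $\epsilon$ whenever $\bar\theta$ is guarded and does so. Minimizing $\phi$ over the guarded steps is adequate. So is the $O(n)$ rule which takes $\bar\theta$ if it is guarded and $0$ otherwise. The proof in [9] makes the corresponding assumption implicitly, with a different trial step. The remark at the end of Section 3 shows that either trial step may be used.

**Theorem 2.1.** *Run Algorithm 2.1 with $\rho=2$, $\beta=.1$, $\epsilon=.016$ and any positive diagonal initial $\tilde D$. For any choice of guarded steps, it performs $O(nL)$ rank one updates. If the line search is adequate, it stops after $O(nL)$ iterations. If in addition each line search costs $O(n^2)$ operations, the total cost is $O(n^3L)$ operations.*

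**Proof:** Suppose that the algorithm has not stopped after $M$ iterations, so that $\phi$ has fallen by less than $\Delta$. Let $N$ be the number of updates made so far. We follow the quantity

$$E=\sum_{i=1}^n\min\bigl\{\ln\rho,\ |\ln D_{ii}-\ln\tilde D_{ii}|\bigr\},\qquad 0\le E\le n\ln\rho .$$

Since $\ln D_{ii}=\frac12\ln(x_i/s_i)$, condition (2.2) shows that a step raises $E$ by at most $\sqrt n/(2\beta)$ times the fall in $\phi$. An update changes one term of $E$ from $\ln\rho$ to $0$. Hence

$$N\le n+\frac{\sqrt n\,\Delta}{2\beta\ln\rho}=O(nL).$$

Now let the line search be adequate, and call an iteration *good* if it lowers $\phi$ by at least $\epsilon$. As $\phi$ never rises, at most $\Delta/\epsilon$ of the $M$ iterations are good. An iteration that is not good and makes no update ends with (1.1) satisfied, so the next iteration is good by Theorem 3.1 below. Therefore

$$M\le N+2\Delta/\epsilon+1=O(nL).$$

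The final iteration adds at most one to each count.

The first inverse $(A\tilde D^2A^T)^{-1}$ costs $O(n^3)$ operations. Each iteration then needs a fixed number of matrix-vector products, a line search, and at most one application of the Sherman-Morrison formula. This is $O(n^2)$ operations per iteration. □

## 3. Analysis of One Step

It remains to show that the trial step succeeds when $\tilde D$ is in the box.

**Theorem 3.1.** *Let $\rho=2$ and $\beta=.1$. If (1.1) holds, then $\bar\theta$ is guarded and lowers $\phi$ by more than $.028$.*

Let $u=(X^{-1}p_x,\ S^{-1}p_s)\in\mathbb R^{2n}$. Because $P$ and $\bar P$ are complementary orthogonal projections, (2.1) gives

$$\hat p_x^T\hat p_s=0,\qquad p_x^Tp_s=0,\qquad g_x^Tp_x+g_s^Tp_s=\sigma. \tag{3.1}$$

Thus $\sigma$ is the initial rate at which $\phi$ falls along the search direction. The lemma compares it with $\|u\|$.

**Lemma 3.2.** *If (1.1) holds, then $(\rho^2+\rho^{-2})\,\sigma\ge\sqrt3\,\|u\|$.*

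**Proof:** Put $R=\tilde DD^{-1}$, $\delta=\min_iV_{ii}$, and

$$d=\frac{q}{x^Ts}Ve-V^{-1}e=Dg_x=D^{-1}g_s .$$

Then $\hat p_x=PRd$ and $\hat p_s=\bar PR^{-1}d$, so

$$\|d\|^2=(R^{-1}d)^T(P+\bar P)(Rd)=d^T(R^{-1}\hat p_x+R\hat p_s). \tag{3.2}$$

The vectors $R^{-1}\hat p_x$ and $R\hat p_s$ are orthogonal, their inner product being $\hat p_x^T\hat p_s$. The Cauchy-Schwarz inequality therefore gives

$$\|d\|\le\|R^{-1}\hat p_x,\ R\hat p_s\|. \tag{3.3}$$

Also $\sigma u=(V^{-1}R\hat p_x,\ V^{-1}R^{-1}\hat p_s)$ by (2.1), so

$$\delta\sigma\|u\|\le\|R\hat p_x,\ R^{-1}\hat p_s\|. \tag{3.4}$$

Square and add (3.3) and (3.4). Since $R_{ii}^2+R_{ii}^{-2}\le\rho^2+\rho^{-2}$ by (1.1), we obtain

$$(\rho^2+\rho^{-2})\sigma^2\ \ge\ \|d\|^2+\delta^2\sigma^2\|u\|^2\ \ge\ 2\delta\|d\|\,\sigma\|u\|.$$

To bound $\delta\|d\|$, let $\mu=x^Ts/n$, $t_i=x_is_i/\mu$ and $\lambda=q/n$. Using $\sum_it_i=n$ and $n(\lambda-1)^2=1$, we find

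$$\mu\|d\|^2=\sum_{i=1}^n\Bigl(\lambda^2t_i-2\lambda+\frac1{t_i}\Bigr)=1+\sum_{i=1}^n\frac{(1-t_i)^2}{t_i}.$$

In the last sum keep only the term of the smallest $t_i$, which is $t=\delta^2/\mu$. Multiplying by $t$ gives

$$\delta^2\|d\|^2\ge t+(1-t)^2\ge 3/4. \tag{3.5}$$

Inequalities (3.3) and (3.5) involve neither (1.1) nor a division by $\sigma$, so they show that $\sigma>0$ for every $\tilde D$. The lemma now follows from $2\delta\|d\|\ge\sqrt3$. □

**Proof of Theorem 3.1.** For $\rho=2$ the lemma gives $\sigma\ge(4\sqrt3/17)\|u\|\ge.4\|u\|$. Let $\theta\ge0$, $w=\theta u$ and $\tau=\|w\|$, and suppose that $\tau\le.1$. The step multiplies the $2n$ entries of $(x,s)$ by the numbers $1-w_j\ge.9$, so they stay positive. By (3.1) the new gap is $x^Ts-\theta(s^Tp_x+x^Tp_s)$. Applying $\ln t\le t-1$ to every logarithm, we get

$$\begin{aligned}
\phi(x,s)-\phi(x^+,s^+)&=-q\ln\frac{(x^+)^Ts^+}{x^Ts}-\sum_{j=1}^{2n}\ln\frac1{1-w_j}\\
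&\ge\frac{q\theta\,(s^Tp_x+x^Tp_s)}{x^Ts}-\sum_{j=1}^{2n}\Bigl(w_j+\frac{w_j^2}{1-w_j}\Bigr)\\
&\ge\theta\sigma-\tau^2/.9\ \ge\ .4\tau-\tau^2/.9 .
\end{aligned}\tag{3.6}$$

The same inequality, at $t=(1-w_j)^{\pm1}$, gives $|\ln(1-w_j)|\le|w_j|/.9$. So the right side of (2.2) is at most

$$\frac{\beta}{\sqrt n}\cdot\frac{\|w\|_1}{.9}\le\frac{\sqrt2\,\beta\tau}{.9}<.016. \tag{3.7}$$

For $\theta=\bar\theta$ we have $\tau=.1$, and by (3.6) the fall in $\phi$ is at least $.04-1/90>.028$. By (3.7) the step is guarded. □

This completes the proof of Theorem 2.1.

**Remark.** The same inequalities cover the step $\theta=\delta/20$ of [9, Theorem 3.6]. Assume (1.1) with $\rho=2$. Then (3.4) gives $\tau\le.1$, while (3.3) and (3.5) give $\theta\sigma\ge\sqrt3/80>.021$. By (3.6), the fall in $\phi$ is at least $.021-.004$ if $\tau\le.06$, and at least $.06\,(.4-1/9)$ otherwise. Both numbers exceed $\epsilon=.016$, so by (3.7) the step is also guarded. Hence Theorem 2.1 remains true when adequacy is defined with this step in place of $\bar\theta$.
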